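# Finding Macros in Self-Similar State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Macros make planning tractable when a few subproblems recur many times, but existing results rely on some structure that reveals these subproblems, such as a causal graph or a given hierarchy. We show that they can be found automatically. We consider planning problems in which each action has a pre-condition on every variable it changes. The state space is the component of the initial state when transitions may be followed in both directions; for invertible actions it is the reachable state space. Its *macro size* is the least number of different graphs needed to assemble it one edge at a time, when graphs already built may be copied freely. We give a randomized algorithm that always returns a cost-optimal plan in the form of macros, or correctly reports that none exists, in expected time polynomial in the problem size and the macro size. The algorithm receives only the planning problem, and both the state space and the plan may be exponentially large. The degree of the polynomial is high, so the result is theoretical.

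## 1. Introduction

Planning is PSPACE-complete (Bylander, 1994), and shortest plans can be exponentially long. Jonsson (2009) showed that macros sometimes overcome both obstacles. Tower of Hanoi and related problems can be solved optimally in polynomial time, because their state spaces consist of many copies of a few subproblems. His algorithm reads these subproblems off the causal graph, so it depends on the encoding. If Tower of Hanoi is written with variables saying what each disc rests on, the causal graph is cyclic and the algorithm does not apply, although the repetition is still there.

This raises the question of whether repetition by itself makes planning tractable, or whether the planner must also be told where it is. We answer the question under two conditions. First, an action must have a pre-condition on each variable that it changes. Second, repetition is measured on the graph $\Gamma$ of all states connected to the initial state, ignoring the direction of transitions. The measure is the macro size $\mu(P)$, which extends the size of a macro plan from paths to graphs. Our main result is the following.

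> Under these conditions, a cost-optimal macro plan, or the fact that no plan exists, can be computed without error in expected time polynomial in $|P|$ and $\mu(P)$.

We make no assumption about the causal graph, the number of variables per action, or the number of entries and exits of a subproblem. The hierarchy of subproblems need not follow any order on variables or actions. If $\Gamma$ has *any* hierarchical definition of size $m$, as in a hierarchical state machine or a graph grammar, the expected running time is polynomial in $|P|$ and $m$. Efficient algorithms have long been known for the case where such a definition is part of the input. To our knowledge, this is the first result in which it only has to exist.

The algorithm alternates between exploring $\Gamma$ with copies of stored subgraphs and storing new subgraphs. It must overcome three difficulties.

1. The copies it uses need not line up with the unknown hierarchy. We show that a greedy choice loses only a polynomial factor.
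2. An exploration can continue for exponentially long without finishing any new subproblem. We use a randomized flow procedure that descends the hierarchy without knowing it.
3. The losses could multiply from one round to the next. We make them additive by computing minimum cuts of the exponentially large stored graphs.

The result has clear limits. Problems with many independent variables have exponential macro size, so we do not subsume all known tractable classes. We also make no claim of practical efficiency.

Section 2 fixes notation. Section 3 defines macro size, presents the algorithm, gives examples and proves the main theorem. Section 4 discusses the restrictions, Section 5 covers related work, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Notation

We use the multi-valued formalism of Jonsson (2009). Each variable $v\in V$ has a finite domain $D(v)$. A partial state $x$ assigns values to a set $V_x\subseteq V$, and a state assigns values to all of $V$. We write $x\mid U$ for the restriction of $x$ to $U$, and $x\sim y$ if $x$ and $y$ *match*, i.e., agree on $V_x\cap V_y$. The composition $x\oplus y$ is $x$ overridden by $y$.

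A planning problem is a tuple $P=\langle V,init,goal,A\rangle$, and $|P|$ is its encoding size. An action $a\in A$ has partial states $pre(a)$ and $post(a)$, and a non-negative integer cost $c(a)$ written in binary. It applies in a state $s\sim pre(a)$ and yields $s\oplus post(a)$. A plan leads from the state $init$ to a state matching $goal$. A *macro* is a named sequence of actions and earlier macros. A *macro plan* is a list of macros whose last member expands to a plan.

**Definition 2.1.** *$P$ has* no blind effects *if $V_{post(a)}\subseteq V_{pre(a)}$ for each $a\in A$.*

We assume this everywhere except in Section 4.1. Any problem can be converted to this form (Pommerening & Helmert, 2015), but the conversion changes the state space. We discard actions that change nothing and assume that some action remains.

**Definition 2.2.** *The* transition graph *has the states as nodes and an edge $(s,a,s\oplus post(a))$, labelled $a$, whenever $s\sim pre(a)$. The* state space *$\Gamma$ is its connected component containing $init$.*

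Connectivity, cuts and degrees always ignore direction. Isomorphisms preserve both direction and labels. If every action has an inverse, $\Gamma$ consists exactly of the reachable states.

An edge $(s,a,t)$ satisfies $s=t\oplus pre(a)$, so each node has degree at most $\Delta=2|A|$. There are no loops. The number of states is at most $2^n$, where $n=\lceil\sum_v\log_2|D(v)|\rceil$.

Let $H$ be a connected subgraph of the transition graph. Its *border* $\partial H$ is the set of edges that have an endpoint in $H$ but do not belong to $H$. Its *scope* $U(H)$ is the union of the sets $V_{pre(a)}$ over its labels $a$. All nodes of $H$ agree outside $U(H)$.

For a state $s$, the *translate* $H^s$ is obtained by replacing each node $t$ of $H$ with $s\oplus(t\mid U(H))$. It is a subgraph of the transition graph isomorphic to $H$, and it is the only translate that can contain $s$.

**Lemma 2.3.** *Every subgraph of the transition graph that is isomorphic to a connected subgraph $H$ is a translate of $H$.*

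*Proof.* Let $\varphi$ be the isomorphism and let $v\in U(H)$. The equality $t(v)=\varphi(t)(v)$ holds at both ends of any edge whose label mentions $v$, since the label fixes both values. Every other edge leaves $v$ unchanged. By connectivity the equality holds at all nodes. Outside $U(H)$, all nodes of $\varphi(H)$ agree. □

## 3. Problems of Small Macro Size

A macro plan describes a path by cutting it repeatedly, in such a way that few different paths arise. We apply the same idea to graphs.

**Definition 3.1.** *A* decomposition *of a connected graph $H$ is a rooted tree of connected subgraphs, called* parts*, with root $H$. Each part $X$ that has an edge has a designated* top edge *$e_X$, and its children are the one or two components of $X-e_X$. The leaves are single nodes. The* height *is the largest number of top edges on a path from the root to a leaf.*

**Definition 3.2.** *The* macro size *$\mu(P)$ is the least number of isomorphism types of parts in a decomposition of $\Gamma$.*

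**Lemma 3.3.** *Consider a decomposition of $H$ with height at most $h$.*

*(a) For each part $X$, at most $h$ edges of $H$ have an endpoint in $X$ without belonging to $X$.*

*(b) For each edge set $F$, the maximal parts containing no edge of $F$ partition the nodes of $H$, and there are at most $|F|h+1$ of them.*

*Proof.* The edges in (a) are top edges of ancestors of $X$. For (b), the parts containing a given edge form a path from the root with at most $h$ members. The parts containing an edge of $F$ therefore form a subtree with at most $|F|h$ members. Each has at most two children, so at most $|F|h+1$ parts hang below this subtree. If the subtree is empty, $H$ is the only maximal part. □

For the analysis, we fix a decomposition of $\Gamma$ with $\mu(P)$ types and call its parts *regions*. The algorithm does not know them. Regions on a path from the root have different numbers of edges, so this decomposition has height less than $\mu(P)$. In particular, each region $X$ satisfies $|\partial X|<\mu(P)$.

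### 3.1 Plan Generation

The main routine, LibraryPlanner, appears in Algorithm 1. It tries increasing guesses $g$ for the macro size. Each guess determines the following parameters, all polynomial in $g$ and $|P|$:

$$h_0=6g^2n,\qquad h=gh_0,\qquad \rho=h+g+\Delta,\qquad \delta=(\rho+1)^3,$$

$$M=4g^2\delta,\qquad \Theta=(Mg+1)(gh+1)(\rho+1)^2+1,\qquad \Lambda=4g^2\delta\,\Theta .$$

**Algorithm 1** LibraryPlanner($P$)

```
1: for g = 1, 2, 3, ... do
2:    L ← library containing only the single node
3:    repeat 8(g+1) times
4:       r ← Search(L)
5:       if r is the whole state space then
6:          return the answer computed by Lemma 3.5
7:       if r is an enclosure then L ← Learn(L, r)
```

A guess is abandoned if Learn fails or would be called more than $g$ times. The following subsections explain the terms and subroutines.

#### 3.1.1 Storing Subproblems

A *library* is a list of entries, each describing a connected graph. The first entry is a single node. Each later entry $H$ consists of an edge $e=(x,a,y)$ and pointers to one or two earlier entries. It denotes either $H_1^x+e$ or $(H_1^x\cup H_2^y)+e$, where the translates shown are the components of $H-e$ containing $x$ and $y$.

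An entry thus determines a decomposition, whose height we call the height of the entry. A graph is *stored* if it is given as a translate of an entry. Although a stored graph may be exponentially large, we can work with it efficiently. In the next three lemmas, polynomial means polynomial in $|P|$ and the number of entries.

**Lemma 3.4.** *Let $H$ be a stored graph.*

*(a) In polynomial time we can count the nodes of $H$ and test whether a node or edge belongs to $H$.*

*(b) We can list $\partial H$ with polynomial delay.*

*(c) Adding an edge within $H$, or between $H$ and a disjoint stored graph, takes one new entry.*

*(d) If $H$ has height $k$ and $e$ is an edge of $H$, we can store the components of $H-e$ in polynomial time, with height at most $k$ and at most $k$ new entries.*

**Lemma 3.5.** *If $\Gamma$ is stored, we can compute a cost-optimal macro plan, or determine that no plan exists, in polynomial time.*

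Let $T$ be a set of nodes of $H$. A *sketch of $H$ for $T$* is an explicit multigraph obtained by contracting edges of $H$ that have no endpoint in $T$ and discarding loops. Each remaining edge is recorded as an edge of $H$. The sketch is *exact* if, for each $T'\subseteq T$, the least number of edges separating $T'$ from $T-T'$ is the same as in $H$.

**Lemma 3.6.** *For a stored graph $H$, a randomized algorithm either fails or returns a sketch for $T$ with $O(\Delta^3|T|^3)$ edges. It returns an exact sketch with probability at least $1-\varepsilon$. Its running time is polynomial, also in $|T|$ and $\log(1/\varepsilon)$.*

The proofs appear in Appendix A. Lemma 3.6 rests on a theorem of Kratsch and Wahlström (2012).

#### 3.1.2 Exploring with Stored Subproblems

Fix a library $L$. A *tile* is a subgraph of $\Gamma$ that is a translate of an entry of $L$ and has at most $\rho$ border edges. Every single node is a tile, since $\rho\ge\Delta$.

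An exploration maintains a set $R$ of explored states, partitioned into stored connected graphs called *pieces*. An edge is *open* if exactly one of its endpoints is in $R$. The only way to explore is the following operation, where $s$ is a state of $\Gamma$ outside $R$.

> **Extend($s$).** Among the tiles $O$ containing $s$, choose one for which the component of $s$ in $O-R$ has the most nodes. Add this component as a new piece.

Each entry supplies at most one candidate $O$. Its component is obtained by deleting the open edges that belong to $O$, and these edges are found in the borders of the pieces. Lemma 3.4 supports all of this. Entries created during an exploration do not supply tiles in that exploration.

An edge between two different pieces is a *link*, and the *piece graph* has the pieces as nodes and the links as edges. To *expand* a piece is to call Extend at the unexplored end of one of its open edges until it has none left.

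#### 3.1.3 Finding a New Subproblem

An *enclosure* is a connected set $S$ of at least $\Theta$ pieces such that fewer than $M$ edges of $\Gamma$ have exactly one endpoint in the union of $S$. An enclosure has few exits, yet took many steps to explore. We will see that it must contain a region that the library does not yet describe well.

Search, in Algorithm 2, looks for an enclosure by sending flow out of a set $Z$ of pieces. Each link carries a net flow of at most one unit, in either direction. A link is *residual* from $C$ to $C'$ unless it already carries a unit from $C$ to $C'$. If the flow gets blocked, we have found an enclosure. Otherwise $Z$ moves to a random destination of the flow.

**Algorithm 2** Search($L$)

```
 1: start a new exploration with Extend(init)
 2: while there are fewer than Θ pieces and some edge is open do
 3:    call Extend at the unexplored end of an open edge
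 4: if no edge is open then return Γ
 5: Z ← the set of all pieces
 6: repeat g times
 7:    reset the flow to zero
 8:    for i = 1, ..., M do
 9:       S ← Z
10:       grow S breadth-first along residual links, expanding each piece
          as it is processed, until |S| = Λ or S cannot grow
11:       if |S| < Λ then return S
12:       find 4g² disjoint connected subsets of S with Θ to δΘ pieces each
13:       Z_i ← one of these subsets, chosen uniformly
14:       send one unit from Z to a piece of Z_i along a residual path
15:    Z ← Z_i for a uniformly chosen i
16: return "fail"
```

On line 4, $\Gamma$ is stored by adding all border edges to the pieces. The path on line 14 may be empty.

#### 3.1.4 Learning the Subproblem

Learn, in Algorithm 3, stores the subgraph $W$ induced by an enclosure. We could do this by adding the missing edges to the pieces in any order. However, the increase in height would then depend on $\Lambda$, which itself depends on the height bound $h$. We avoid this circularity by decomposing $W$ along small cuts, which may pass through the interior of pieces.

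**Algorithm 3** Learn($L,S$)

```
 1: W ← the subgraph of Γ induced by the states in S
 2: T ← the endpoints of the edges of W that belong to no piece
 3: W* ← a sketch of W for T (Lemma 3.6, with ε = 1/(4g))
 4: while some component K of W* contains m ≥ 2 nodes of T do
 5:    list these nodes in depth-first order of a spanning tree of K
 6:    find two disjoint runs of ⌈m/(6g)⌉ consecutive nodes of the list
       that can be separated in K by at most g edges; fail if there are none
 7:    delete these edges from W*, one at a time
 8: delete the same edges from the pieces
 9: add all deleted edges again, in reverse order
10: return L, extended by the entries of the pieces and of lines 8–9
```

For line 3, $W$ is stored temporarily by adding its missing edges in any order. Line 6 uses one minimum cut computation for each pair of runs.

### 3.2 Examples

Any decomposition has at most one non-leaf part per edge. Hence problems with polynomially many states in $\Gamma$ have polynomial macro size. In the following examples $\Gamma$ can be exponentially large.

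**Nested pre-conditions.** Suppose that the variables can be ordered so that each $V_{pre(a)}$ is a prefix. This covers the problems in Theorem 3.5 of Jonsson (2009) whose causal graph reduces to a path, including his encoding of Tower of Hanoi. Actions need not be unary or invertible.

Order the actions by prefix length. Restrict $\Gamma$ to the actions up to $a$, and consider a component containing an $a$-edge. Variables outside $V_{pre(a)}$ are constant in this component. It therefore has exactly one $a$-edge, and it is unique up to translation. Taking that edge as its top edge gives $\mu(P)\le|A|+1$.

**Tower of Hanoi with a cyclic causal graph.** In the encoding used by Chen and Giménez (2008), variables say what each disc rests on and which objects are clear. An action moves a disc from one larger disc or peg to another. We add the redundant pre-condition that the source is not clear, which removes the blind effect.

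With $k$ discs and a legal initial state, $\Gamma$ has $3^k$ nodes. Fix the positions of all but the $i$ smallest discs. The moves of these $i$ discs form a graph whose labels depend only on the top fixed object of each peg, giving $O(k^3)$ types. Deleting the six moves of disc $i$ splits this graph into three graphs of the same kind for $i-1$. Thus $\mu(P)=O(k^4)$, for any goal and any costs.

**Hierarchical definitions.** A hierarchical definition (Lengauer & Wanke, 1988) is a list of *modules*. A module is a labelled directed graph with some nodes marked external, together with a set of *boxes*. Each box names an earlier module and attaches the external nodes of that module to nodes of the present one. To unfold a module, we recursively replace each box with a fresh copy of the module it names. The last module has no external nodes, and its unfolding is the graph defined.

**Proposition 3.7.** *If $\Gamma$ has a hierarchical definition with $m$ nodes in total, then $\mu(P)\le\Delta m+1$.*

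*Proof.* We may assume that every module is used. Let $I(B)$ be the unfolding of module $B$ without its external nodes. It is isomorphic to a subgraph of $\Gamma$, so its degree is at most $\Delta$. Delete, in a fixed order, the edges of $I(B)$ at the non-external nodes of $B$ itself. What remains is a disjoint union of single nodes and copies of graphs $I(B')$ for earlier modules $B'$. Applying this rule recursively decomposes $\Gamma$. There are at most $\Delta m$ deletions over all modules, and each contributes at most one type of part. □

### 3.3 Theoretical Properties

We now state four lemmas and derive the main theorem from them. The first says that greedy exploration is nearly as economical as any choice of tiles.

**Lemma 3.8.** *In any exploration, each tile shares nodes with at most $(\rho+1)^2$ pieces, and each piece has at most $\delta$ border edges.*

**Lemma 3.9.** *Any set returned on line 11 of Search is an enclosure. If $g\ge\mu(P)$, Search returns "fail" with probability at most $1/2$.*

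The proofs appear in Appendix B. The idea behind Lemma 3.9 is that little flow can leave a region. The new set $Z$ is therefore likely to lie in a deeper region than the old one, and this cannot happen $g$ times.

**Lemma 3.10.** *Suppose that all entries of $L$ have height at most $h$. If Learn does not fail, it stores $W$, increases the maximum height by at most $h_0$, and adds a number of entries polynomial in $g$ and $|P|$. If $g\ge\mu(P)$, it fails with probability at most $1/(4g)$.*

The proof appears in Appendix C.

To measure progress, call a type of region *learned* if the nodes of every region of that type can be covered by $gh+1$ tiles. A learned type stays learned as the library grows.

**Lemma 3.11.** *Let $g\ge\mu(P)$, and let $S$ be an enclosure found with library $L$. Then $S$ contains all nodes of a region whose type is not learned in $L$. This type is learned in every library that stores the subgraph induced by $S$ with height at most $h$.*

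*Proof.* Apply Lemma 3.3(b) to the regions, with $F$ the set of edges leaving $S$. This partitions the states into at most $Mg+1$ regions, each lying entirely inside or entirely outside $S$. If all those inside had learned types, Lemma 3.8 would give
$$|S|\le(Mg+1)(gh+1)(\rho+1)^2<\Theta .$$
Hence some region $X$ inside $S$ has a type that is not learned.

Now suppose that the induced subgraph $W$ is stored with height at most $h$. Since $W$ is induced, $X$ is a subgraph of $W$. Apply Lemma 3.3(b) to the stored decomposition of $W$, with $F=\partial X$. We obtain at most $gh+1$ parts. Those that meet $X$ are connected and avoid $\partial X$, so they are subgraphs of $X$. Together they cover its nodes.

Let $Y$ be one of these parts, and let $\varphi$ be an isomorphism from $X$ to a region $X'$. By Lemma 2.3, $\varphi(Y)$ is a translate of an entry. Its border contains at most $h$ edges of $X'$, by Lemma 3.3(a), and all its other border edges belong to $\partial X'$. Since $h+g\le\rho$, the graph $\varphi(Y)$ is a tile. These tiles cover $X'$. □

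**Theorem 3.12.** *Let $P$ have no blind effects. LibraryPlanner stores the state space $\Gamma$ of Definition 2.2, and returns a cost-optimal macro plan or reports that no plan exists. Its answer is always correct, and its expected running time is polynomial in $|P|$ and $\mu(P)$.*

*Proof.* All entries are created by Lemma 3.4(c) and (d), so they describe subgraphs of the transition graph regardless of the random choices. Search returns $\Gamma$ only when no edge is open, in which case the whole component of $init$ has been explored. Correctness follows from Lemma 3.5.

Fix a guess $g$. Learn is called at most $g$ times. By Lemma 3.10, the heights in $L$ stay at most $gh_0=h$, and the size of $L$ stays polynomial in $g$ and $|P|$. A call to Search performs at most $\Theta+gM\Lambda\delta$ calls to Extend. By Lemmas 3.4–3.6, the time spent on this guess is at most $p(g,|P|)$ for a fixed polynomial $p$.

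Now let $g\ge\mu(P)$. The probability that some call to Learn fails is at most $1/4$. If none fails, Lemma 3.11 shows that each enclosure leads to a newly learned type, and that no enclosure exists once all types are learned. Thus Search returns at most $g$ enclosures. By its $(g+1)$-th successful call at the latest, it returns $\Gamma$.

Each call succeeds with probability at least $1/2$, whatever happened before. The expected number of calls needed is therefore at most $2(g+1)$. By Markov's inequality, $8(g+1)$ calls are too few with probability at most $1/4$.

Each guess $g\ge\mu(P)$ thus ends the algorithm with probability at least $1/2$. The expected time is at most
$$\sum_{g<\mu(P)}p(g,|P|)+\sum_{j\ge0}2^{-j}\,p(\mu(P)+j,|P|),$$
which is polynomial in $|P|$ and $\mu(P)$. □

Combining the theorem with Proposition 3.7 gives the following.

**Corollary 3.13.** *If $P$ has no blind effects and $\Gamma$ has a hierarchical definition with $m$ nodes, then $P$ can be solved cost-optimally in expected time polynomial in $|P|$ and $m$. Neither the definition nor $m$ needs to be given.*

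Any library storing $\Gamma$ has at least $\mu(P)$ entries, so the algorithm is optimal up to a polynomial for the task of storing $\Gamma$. The library does not depend on the goal or the costs. Once it is built, Lemma 3.5 applies to any start state in $\Gamma$, any goal and any cost function.

## 4. Limits of the Approach

### 4.1 Blind Effects and Reachable States

One might hope to allow blind effects and measure only the reachable states. Dropping both restrictions is impossible unless NP = ZPP.

**Proposition 4.1.** *With blind effects, plan existence is NP-hard even when the graph of reachable states has a decomposition with $O(|V|)$ types.*

*Proof.* Take a CNF formula on $x_1,\dots,x_k$. Use a counter $z$, initially 0, variables $x_i$, initially $\bot$, and a variable $y_j$ for each clause, initially 0. For $b\in\{0,1\}$, the action $a_{i,b}$ requires $z=i-1$ and $x_i=\bot$. It sets $z=i$, $x_i=b$, and $y_j=1$ for each clause satisfied by $x_i=b$. The goal that all $y_j$ equal 1 is reachable if and only if the formula is satisfiable.

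The reachable states form a complete binary tree in which subtrees at the same depth are isomorphic. This tree has a decomposition with $2k+1$ types. □

We do not know whether Theorem 3.12 holds without blind effects when only the reachable states are measured. Our proof uses both incoming and outgoing edges to detect where a tile overlaps the explored states.

### 4.2 Independent Variables

Suppose that $\Gamma$ contains a $k$-dimensional hypercube with $k\ge1$, as it does when $k$ binary variables can be changed independently. By the argument in Appendix C, some region contains between one and two thirds of the nodes of the cube. A hypercube has edge expansion 1, so at least $2^k/3$ edges leave this region. Hence $\mu(P)\ge2^k/3$.

Polynomial macro size therefore does not cover all the branching inverted trees, or all the reversible problems, that Jonsson (2009) solves. Those results exploit independence as well as repetition.

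## 5. Related Work

### 5.1 Macro-Based Planning

Korf (1987) showed that well-chosen macros can reduce search exponentially, and Knoblock (1994) derived abstraction hierarchies from dependencies between variables. Giménez and Jonsson (2008) and Jonsson (2009) used macros to generate exponentially long plans in polynomial time for classes with acyclic causal graphs. The latter paper is the starting point for ours. Bäckström and Jonsson (2012) studied macro plans as compact plan representations.

The closest planning result is that of Chen and Giménez (2008), who derive macros among the states within a fixed Hamming distance of the current state. Their class does not refer to the causal graph. It contains Blocksworld and the standard instances of Tower of Hanoi, but their algorithm does not guarantee optimality.

### 5.2 Hierarchical Systems and Compression

When a hierarchy is given, connectivity and reachability can be decided in time polynomial in its size (Lengauer & Wanke, 1988; Alur & Yannakakis, 2001). Optimal plans can be computed as well (Stefansson & Johansson, 2022). Lemma 3.5 is a dynamic program of this familiar kind.

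Hengst (2002) discovers hierarchies heuristically in factored decision processes. Maneth and Peternek (2017) compress graphs into grammars, starting from the explicit graph. For explicit strings, Rytter (2003) and Charikar et al. (2005) approximate the smallest grammar. Our progress argument extends an idea from their work: once a part of an optimal grammar has been seen, later copies can be assembled from a few parts of a balanced grammar.

### 5.3 Graph Cuts

Sending flow to random endpoints of bounded searches is a technique from local cut algorithms (Forster et al., 2020). We use it to descend an unknown hierarchy. Finding a balanced cut by separating stretches of a spanning tree is in the spirit of Feige and Mahdian (2006). The small cut-covering sets behind our sketches are due to Kratsch and Wahlström (2012).

## 6. Conclusion

For planning problems without blind effects, a small macro description of the component of the initial state is enough for optimal planning in expected polynomial time. The description does not have to be visible in the encoding.

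The result also applies to abstractions. Projecting onto a subset of the variables introduces no blind effects. Any projection of polynomial macro size therefore yields an admissible heuristic after expected polynomial preprocessing, even if it has exponentially many states.

Three questions remain. The first is whether it suffices to measure the reachable states. The second is whether decompositions can also include products of independent subproblems. The third is whether there is a deterministic algorithm, or one with a small exponent; our parameter $\Lambda$ alone grows as $g^{33}$.

## Appendix A. Proofs of Lemmas 3.4–3.6

For an entry $H$ with top edge $(x,a,y)$, write its children as $H_i^{z_i}$, where $z_1=x$ and, if there are two, $z_2=y$. All nodes of child $i$ agree with $z_i$ on $U_i=U(H)-U(H_i)$.

*Proof of Lemma 3.4.* For a partial state $p$, let $N(H,p)$ be the number of nodes $t$ of $H$ with $(t\mid U(H))\sim p$. It equals 1 for a single node. Otherwise,
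$$N(H,p)=\sum_{i\,:\,(z_i\mid U_i)\sim p}N(H_i,p).$$
We evaluate this once per entry. In a given translate, the number of nodes matching $p$ is $N(H,p)$ if $p$ matches the constant values outside $U(H)$, and 0 otherwise. The same recursion, with an extra term for the top edge, counts the edges with a given label whose tail, or head, matches $p$. Taking $p$ empty or a full state proves (a).

For (b), fix an action $b$ and let $p$ extend $pre(b)$. Subtracting the edge count from the node count gives the number of nodes that match $p$ and whose outgoing $b$-edge is not in $H$. Start from $p=pre(b)$ and assign the remaining variables one at a time, discarding branches with count 0. This lists these nodes with polynomial delay. Incoming edges are listed in the same way, starting from $pre(b)\oplus post(b)$. Each border edge is listed at most twice.

Part (c) is the definition of an entry.

For (d), if $e$ is the top edge, the components are the children. Otherwise, find the child containing $e$ and delete $e$ from it recursively. This uses at most $k-1$ new entries and gives components of height at most $k-1$. Then restore the top edge using (c). □

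*Proof of Lemma 3.5.* For an entry $H$ and a state $s$ in $H^s$, let $d(H,s,p)$ be the least cost of a directed path in $H^s$ from $s$ to a node $t$ with $(t\mid U(H))\sim p$. This depends on $s$ only through $s\mid U(H)$, and it equals 0 for a single node.

Let $d'(H,s,p)$ be the same quantity for paths that avoid the top edge. If $s$ lies in child $i$ of $H^s$, then $d'(H,s,p)=d(H_i,s,p)$ when $(s\mid U_i)\sim p$, and it is infinite otherwise. Costs are non-negative, so some cheapest path uses the top edge at most once. Therefore
$$d(H,s,p)=\min\{\,d'(H,s,p),\;\; d'(H,s,x)+c(a)+d'(H,y,p)\,\}.$$

If $init$ conflicts with $goal$ outside $U(\Gamma)$, there is no plan. Otherwise the optimal cost is $d(\Gamma,init,goal)$, which is infinite exactly when no plan exists.

In the recursion, $s$ is always $init$ or the head of the top edge of an entry, and $p$ is always $goal$ or the tail of such an edge. The number of subproblems is thus cubic in the number of entries. Finite values are at most $2^n\max_a c(a)$. Each finite value yields a macro consisting of at most two earlier macros and one action. □

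For Lemma 3.6 we use the following result, in which vertex cuts may intersect the sets they separate.

**Theorem A.1** (Kratsch & Wahlström, 2012, Theorem 3). *Let $G$ be a digraph with $N$ vertices, and let $S_1,S_2$ be vertex sets whose minimum vertex cut has size $r$. There is a set of $O(|S_1||S_2|r)$ vertices that contains a minimum $(S_1',S_2')$-vertex cut for all $S_1'\subseteq S_1$ and $S_2'\subseteq S_2$. Such a set can be found in randomized polynomial time with failure probability $O(2^{-N})$.*

Padding with isolated vertices makes the failure probability as small as needed. We report failure if the set returned exceeds the size bound.

*Proof of Lemma 3.6.* First consider an explicit connected multigraph $G$ and a set $Q$ of nodes of degree at most $\Delta$. Write $E(Q')$ for the edges with an endpoint in $Q'$. An edge set separates $Q'$ from $Q-Q'$ exactly when it is an $(E(Q'),E(Q-Q'))$-vertex cut in the line graph of $G$.

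Apply Theorem A.1 to the line graph with $S_1=S_2=E(Q)$. Contract every edge of $G$ that is neither returned nor in $E(Q)$. Contraction cannot decrease a minimum cut, and some minimum cut survives for each $Q'$. The result is an exact sketch for $Q$ with $O(\Delta^3|Q|^3)$ edges. We call this step *reduction*.

Now let $B$ consist of $T$ and the endpoints of the top edges of all entries. Call a node $t$ of a stored graph $K$ a *port* if $t\mid U(K)=s\mid U(K)$ for some $s\in B$. Then $K$ has at most $|B|$ ports, and translation preserves them. The endpoints of the top edge of $K$ are ports, and each port of $K$ is a port of the child containing it.

We process the entries in order, computing a sketch of each for its ports. To process $K$, translate the sketches of its children, add its top edge, and reduce.

Consider a bipartition of the ports of $K$. Its minimum cut is found by minimizing over all extensions to the ports of the children. The value of an extension is the sum of the minimum cuts of the children, plus one if it separates the ends of the top edge. This formula holds both for $K$ and for the combined sketches, so exactness is preserved.

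Finally, the nodes of $T$ are ports of $H$, and one more reduction gives a sketch for $T$. A union bound over the reductions gives the stated probability. Even if a reduction errs, its result is still a sketch. □

## Appendix B. Proofs of Lemmas 3.8 and 3.9

*Proof of Lemma 3.8.* Suppose that a piece $C$ is created from a tile $O$. Consider an edge from $C$ to a state that is still unexplored afterwards. It cannot belong to $O$, since its other endpoint would then be in $C$. It thus belongs to $\partial O$, and we conclude:

$(*)$ When a piece is created, at most $\rho$ edges join it to unexplored states.

Let $Y$ be any tile. Pieces are disjoint, so at most $\rho$ of them contain an edge of $\partial Y$. Call these *crossing*. We follow the number of components of $Y-R$, which is initially 1.

When a crossing piece is added, each new component of $Y-R$ is joined to that piece by an edge. By $(*)$, the number of components grows by at most $\rho$.

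Any other piece $C$ that meets $Y$ is a subgraph of $Y$. If it was created by Extend($s$), it lies in the component of $s$ in $Y-R$. Since $Y$ was a candidate, $C$ has at least as many nodes as this component, and so removes all of it. The number of components drops by one.

There are therefore at most $1+\rho^2$ pieces of the second kind. In total, at most $1+\rho+\rho^2\le(\rho+1)^2$ pieces meet $Y$.

For the second claim, let $C$ be created from $O$. An edge of $\partial C$ either belongs to $\partial O$, or is an edge of $O$ joining $C$ to an earlier piece. At most $(\rho+1)^2$ pieces meet $O$, and by $(*)$ each accounts for at most $\rho$ such edges. Thus $|\partial C|\le\rho+\rho(\rho+1)^2\le\delta$. □

*Proof of Lemma 3.9.* By Lemma 3.8, the piece graph has degree at most $\delta$. The set $Z$ is always connected and has between $\Theta$ and $\delta\Theta$ pieces. The set $S\supseteq Z$ is also connected.

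We first check that line 12 can be carried out. In a rooted spanning tree of $S$, take a lowest node whose subtree has at least $\Theta$ pieces. This subtree has at most $1+\delta(\Theta-1)\le\delta\Theta$ pieces. Remove it and repeat. Since $|S|=4g^2\delta\Theta$, this can be done $4g^2$ times.

Suppose that $S$ is returned on line 11. All its pieces have been expanded, so every edge leaving $S$ is a link. Since $S$ cannot grow, each such link carries one unit out of $S$. Fewer than $M$ units have been sent, all from $Z\subseteq S$. Hence fewer than $M$ edges leave $S$, and $S$ is an enclosure.

Now let $g\ge\mu(P)$, and consider one iteration of lines 7–15. Let $X$ be the deepest region containing all states of $Z$. It is not a leaf, since $\Theta\ge2$. The set $F=\partial X\cup\{e_X\}$ has at most $g$ edges. We bound the probabilities of two bad events for the set chosen on line 15.

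*The new set contains no state of $X$.* Let $I$ be the set of pieces that meet $X$, so $Z\subseteq I$. Consider a link from a piece $C\in I$ to a piece outside $I$. If its endpoint in $C$ lies in $X$, the link belongs to $\partial X$. Otherwise $C$ has states both inside and outside $X$, so it contains an edge of $\partial X$. Each edge of $\partial X$ therefore accounts for at most $\delta$ links, and at most $g\delta$ links leave $I$. It follows that at most $g\delta$ of the $M$ units end outside $I$. The event has probability at most $g\delta/M=1/(4g)$.

*The new set contains both endpoints of an edge of $F$.* On line 12, at most $g$ of the $4g^2$ disjoint subsets have this property. The index on line 15 can be drawn in advance, independently of all other choices. This event also has probability at most $1/(4g)$.

If neither event occurs, the states of the new set induce a connected graph that meets $X$ and has no edge in $F$. They therefore lie in one child of $X$, so the depth of the deepest region containing $Z$ increases.

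All regions have depth less than $g$. Line 16 is thus reached only if a bad event occurs in one of the $g$ iterations, which has probability at most $1/2$. □

## Appendix C. Proof of Lemma 3.10

We first show that line 6 of Learn cannot fail if $g\ge\mu(P)$ and the sketch is exact. Together with Lemma 3.6, this gives the probability bound.

Let $K$ contain $m\ge2$ nodes of $T$. Descend through the regions from the root, always moving to a child that contains at least half as many of these nodes as its parent. Stop at the first region $X$ that contains at most $2m/3$ of them. At least $m/3$ of them lie inside $X$, and at least $m/3$ lie outside.

The edges of $\partial X$ separate the nodes of $T$ inside $X$ from those outside. By exactness, some set of at most $g$ edges does the same in the sketch, and hence in $K$.

A depth-first traversal of a spanning tree uses each tree edge twice. The list on line 5 therefore changes side at most $2g$ times, and each side forms at most $g+1$ runs. Each side has a run of length at least $m/(3(g+1))\ge m/(6g)$. The required pair of runs exists.

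Now suppose that Learn does not fail, for an arbitrary $g$. After line 7, each component arising from $K$ misses one of the two runs. It thus has at most $(1-1/(6g))\,m$ nodes of $T$. Since $|T|\le2^n$, a chain of nested components goes through at most $6gn$ iterations. At most $6g^2n=h_0$ edges are deleted along such a chain.

Let $F$ be the set of all deleted edges. The sketch is a contraction of $W$, so at every stage its components correspond to those of $W$ with the same edges deleted. At the end, each component has at most one node of $T$.

An edge of $W$ that belongs to no piece has two distinct endpoints in $T$, so it lies in $F$. The components of $W-F$ are therefore exactly the graphs obtained on line 8. By Lemma 3.4(d), neither they nor the pieces are higher than the highest entry of $L$. Line 9 reverses the deletions, so it stores $W$ and adds at most $h_0$ to the height.

It remains to count the entries. We have $|T|\le2\delta\Lambda$ and $|F|=O(\Delta^3|T|^3)$, and lines 8–9 create at most $(h+1)|F|$ entries. Each piece was obtained from a tile by deleting open edges, at a cost of at most $h$ entries per edge. The numbers of pieces and open edges in a call to Search are polynomial in $g$ and $|P|$. None of these bounds depends on the size of $L$. □
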